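\documentclass[envcountsame]{llncs}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[colorlinks]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\theory}{\mathcal{T}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\asid}{\mathcal{R}}
\newcommand{\astore}{\mathfrak{s}}
\newcommand{\aheap}{\mathfrak{h}}
\newcommand{\emp}{\mathtt{emp}}
\newcommand{\myfalse}{\mathtt{false}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\data}{\mathtt{d}}
\newcommand{\chain}{\mathtt{chain}}

\begin{document}

\title{Separation Logic With Theory Reasoning: Undecidability Without Complements, and a Converse for a Class of $\omega$-Categorical Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Echenim and Peltier proved that entailment in Separation Logic with progressing, connected and established rules is undecidable when the theory of locations contains a suitable binary predicate and its complement. We prove undecidability under a strictly weaker condition, which requires no complement, already for quantifier-free entailments between lists with one field. We then prove that this condition is necessary for theories in a finite signature that are decidable, $\omega$-categorical, model-complete and without algebraicity. For these theories, and for entailments whose right-hand existential variables are allocated, validity is either decidable or $\Pi^0_1$-complete, according to a topological criterion. For the same entailments, the predicate $y\neq x+1$ alone gives undecidability and $y=x+1$ alone does not. Validity is also decidable with divisibility, and with equations between set-valued data.
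\end{abstract}

\section{Introduction}

Inductive predicates in Separation Logic \cite{Reynolds02} describe the shape of linked data structures, and theory atoms in their rules constrain the contents. The following rules define list segments that increase along a relation $\sqsubseteq$:
\begin{align*}
\chain(x,y) &\Leftarrow x\mapsto(y) * x\sqsubseteq y,\\
\chain(x,y) &\Leftarrow \exists x'.\; x\mapsto(x') * x\sqsubseteq x' * \chain(x',y).
\end{align*}
A typical verification condition asks whether $\chain(x,y)*\chain(y,z)$ entails $\chain(x,z)*x\sqsubseteq z$. We study for which theories such questions are decidable.

When the only theory predicates are equality and disequality, Iosif, Rogalewicz and Simacek \cite{IRS13} proved decidability for rules that are \emph{progressing}, \emph{connected} and \emph{established}. The problem is then $2$-$\mathsf{EXPTIME}$-complete \cite{MPZ23,EIP20}, and the conditions on the rules can be partly relaxed \cite{EIP21}. For other theories, there is a complete proof procedure that need not terminate \cite{EP22a}. There are also decision procedures for rules of special forms, for instance for satisfiability with set constraints \cite{GCW18}. Our starting point is the main theorem of Echenim and Peltier \cite{EP22}. It states that entailment is undecidable if the theory has a binary predicate $S$ that can pair up infinitely many locations, and a second predicate $\overline S$ expressing the negation of $S$ on distinct locations. The logic has no negation, so the presence of $\overline S$ is a real assumption. The theorem does not apply when $\sqsubseteq$ is divisibility or set inclusion, or when the only predicate is $y\neq x+1$.

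We prove two results that do not assume closure under complement. First, entailment is undecidable for every theory that has a \emph{ladder} (Theorem~\ref{theo:undec}). Roughly, the complement of a constraint is replaced by a certificate of its failure, stored elsewhere in the heap. This strictly generalizes the theorem of \cite{EP22}. The reduction uses one field per cell, one atom on each side, and a fixed right-hand side. The reduction in \cite{EP22} uses six fields; its authors note that two would suffice, and that quantifier-free entailments with one predicate atom per rule could be obtained.

Second, this condition is exact for a large class of theories: those in a finite signature that are decidable, $\omega$-categorical, model-complete and without algebraicity (Theorem~\ref{theo:dich}). If such a theory has no ladder, then entailment is decidable, provided that the existential variables of the right-hand side are allocated. The proviso holds for all quantifier-free entailments. The theories without ladders are characterized by a property that we call \emph{narrowness}: no orbit of tuples over finitely many parameters contains infinitely many disjoint nonempty sets defined by negated atoms.

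The table lists some consequences (Corollaries~\ref{cor:undec} and~\ref{cor:dec}, Proposition~\ref{prop:succ}). The proviso above applies to its left column. Here $\data(x)$ is a datum attached to the location $x$; there are infinitely many data, each attached to infinitely many locations.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Decidable & Undecidable\\
\hline
$y=x+1$ on $\Nat$ & $y\neq x+1$ on $\Nat$\\[2pt]
divisibility on positive integers & any Boolean combination of order atoms\\
 & \quad on $\Nat$ not definable from equality\\[2pt]
$\data(x)=\data(y)$, $\data(x)\subseteq\data(y)$, & $\data(x)\neq\data(y)$\\
\quad $\data(x)=\data(y)\cup\data(z)$ on finite sets & \\
\hline
\end{tabular}
\end{center}

Related phenomena are known in other settings. Register automata with only positive equality tests have a decidable inclusion problem (see \cite{FMU23}), unlike general register automata \cite{NSV04}. Narrowness is a relative of \emph{convexity}, which is used to combine decision procedures \cite{NO79} and to add concrete domains to description logics \cite{BBL05}. Baader and Rydval \cite{BR22} study the latter with model-theoretic tools.

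\section{Preliminaries}

We use the logic of \cite{EP22}, and recall its definition together with the facts about monadic second-order logic (MSO) and model theory that we need.

\paragraph*{Theories.}
A \emph{theory} is a relational structure $\theory$ with a countably infinite domain $\Loc$ of \emph{locations} and a finite signature $\tau$ of predicates of positive arity. It is \emph{decidable} if its set of true first-order sentences is. A \emph{$\tau$-atom} is an atomic formula with a predicate in $\tau$. The symbols $\approx$ (equality), $\not\approx$ and $\myfalse$ are always available and are not counted in $\tau$. A \emph{theory atom} uses either one of them or a predicate in $\tau$. A tuple is \emph{injective} if its entries are distinct, and two tuples are \emph{disjoint} if they share no entry.

\paragraph*{Syntax and Inductive Rules.}
Fix $\kappa\geq1$. Formulas are built with $*$, $\vee$ and $\exists$ from $\emp$, theory atoms, points-to atoms $x\mapsto(y_1,\dots,y_\kappa)$ and predicate atoms $p(\vec x)$. The predicates $p$ are defined by a finite set $\asid$ of rules
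\[ p(x_1,\dots,x_n)\Leftarrow\exists\vec u.\;x_1\mapsto(y_1,\dots,y_\kappa)*\phi. \]
Here $\phi$ is a separating conjunction of theory atoms and predicate atoms, and all variables are among $x_1,\dots,x_n,\vec u$. Each rule allocates exactly the cell $x_1$ (\emph{progress}). The first argument of each predicate atom in $\phi$ must be one of the $y_i$ (\emph{connectivity}).

\paragraph*{Semantics.}
A store $\astore$ maps variables to $\Loc$, and a heap $\aheap$ is a finite partial map from $\Loc$ to $\Loc^\kappa$. The pair $(\astore,\aheap)$ satisfies $\emp$ if $\aheap$ is empty, and a theory atom if moreover the atom is true in $\theory$ under $\astore$. It satisfies $x\mapsto(\vec y)$ if $\aheap$ is the single cell $\astore(x)\mapsto\astore(\vec y)$. It satisfies $\phi_1*\phi_2$ if $\aheap$ splits into two heaps with disjoint domains that satisfy $\phi_1$ and $\phi_2$. A predicate atom holds if the instantiated body of one of its rules does, and $\vee$ and $\exists$ have their usual meaning.

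\paragraph*{Establishment and Sequents.}
A \emph{complete unfolding} of a formula is obtained by choosing a disjunct of each disjunction, replacing predicate atoms by rule bodies until none is left, and moving the quantifiers to the front. A formula is \emph{established} if, in each complete unfolding, each existential variable is linked by a possibly empty chain of equations to the left-hand side of a points-to atom. We always assume that $\asid$ is established, meaning that all predicate atoms are. Then all quantifier-free formulas are established.

A \emph{sequent} $\phi\vdash_\asid\Gamma$ consists of $\asid$, a formula $\phi$ and a finite sequence $\Gamma$ of formulas. A \emph{countermodel} is a pair $(\astore,\aheap)$, with $\astore$ injective, that satisfies $\phi$ and no formula of $\Gamma$. The sequent is \emph{valid} if there is none. It is \emph{right-established} if the formulas in $\Gamma$ are established. We write $\Val(\theory)$ for the validity problem of right-established sequents over $\theory$.

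A quantifier on the left can be removed by substituting for its variable, in turn, each free variable of the sequent and one fresh variable. Disjunctions on the left can be split. We therefore assume that $\phi$ is a separating conjunction of atoms.

\paragraph*{Pictures.}
Let $V$ be a finite nonempty set containing the free variables of the sequent. A \emph{picture} $M$ consists of a finite set $D$, an injective map $\astore:V\to D$, a partial map $\aheap$ from $D$ to $D^\kappa$ with $D=\dom(\aheap)\cup\astore(V)$, and arbitrary relations on $D$ for the symbols in $\tau$. Formulas are evaluated in $M$ as above, with quantifiers ranging over $D$. Satisfaction is \emph{monotone}: it is preserved when tuples are added to the $\tau$-relations.

A picture is \emph{real} if its $\tau$-part is an induced substructure of $\theory$. By establishment, all existential witnesses are allocated, and the heap of a model of $\phi$ mentions only locations in $\dom(\aheap)\cup\astore(V)$. Hence a right-established sequent is invalid iff some real picture satisfies $\phi$ and no formula of $\Gamma$. It follows that $\Val(\theory)$ depends only on the finite substructures of $\theory$, up to isomorphism. It also follows that $\Val(\theory)$ is in $\Pi^0_1$ when $\theory$ is decidable.

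A \emph{tree decomposition} of a set $D$ is a finite rooted tree with \emph{bags} $B_t\subseteq D$, such that each element of $D$ belongs to the bags of a nonempty connected set of nodes. The next lemma adapts the construction of \cite{IRS13}.

\begin{lemma}\label{lem:mso}
\begin{enumerate}
\item For each formula $\psi$ with free variables in $V$, one can compute an MSO sentence that holds in exactly the pictures satisfying $\psi$.
\item One can compute $k$ such that the domain of each picture satisfying $\phi$ has a tree decomposition with the following properties. Each node has zero or two children. Each bag contains $\astore(V)$ and has at most $k$ elements. Each tuple $(\ell,\aheap(\ell))$ lies in a bag. Finally, $\phi$ remains true when all $\tau$-tuples that lie in no bag are deleted.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Write $\psi$ as a disjunction of existentially quantified conjunctions of atoms, and treat these quantifiers as first-order ones. By progress, the cells correspond bijectively to the top-level points-to atoms and the rule applications of an unfolding. The sentence guesses the rule applied at each cell. By connectivity, the cell at which a predicate atom of this rule is unfolded is a specified field of the current cell. The sentence checks that these links are injective, agree with the guessed rules, and form a forest on $\dom(\aheap)$ whose roots correspond to the top-level points-to and predicate atoms.

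An \emph{occurrence} is a top-level variable, or a pair made of a cell and a variable of its rule. Parameter passing and equations generate an MSO-definable equivalence on occurrences. By establishment, each class contains a top-level variable or a pair $(\ell,x_1)$, whose value is $\ell$. The sentence checks that this assigns a unique value to each class, and that all points-to and theory atoms hold for these values.

2. Take this forest for $\phi$ and add a root. Put in the bag of a node the set $\astore(V)$ and the values of the occurrences at that node. All occurrences with a value $\ell\notin\astore(V)$ are equivalent to $(\ell,x_1)$, so the nodes whose bags contain $\ell$ are connected. The arguments of each atom of the unfolding lie in one bag. Duplicating bags makes the tree binary. \qed
\end{proof}

\paragraph*{Automorphisms.}
We refer to \cite{Hodges93} for the following notions. Let $G$ be the automorphism group of $\theory$, and $G_C$ the pointwise stabilizer of a set $C$. By the Ryll-Nardzewski theorem, $\theory$ is \emph{$\omega$-categorical} iff $G$ has finitely many orbits on each $\Loc^m$. In that case so does $G_C$ for finite $C$, and the $G$-invariant relations are exactly the first-order definable ones. The theory is \emph{model-complete} if each first-order formula is equivalent in $\theory$ to an existential one. It is \emph{without algebraicity} if, for each finite $C$, all orbits of $G_C$ on $\Loc\setminus C$ are infinite. For example, attaching each element of an $\omega$-categorical data domain to infinitely many locations gives an $\omega$-categorical theory without algebraicity.

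\begin{lemma}\label{lem:move}
Assume that $\theory$ is without algebraicity. Let $C,E,X,Y\subseteq\Loc$ be finite, with $X\cap(C\cup E)=\emptyset$, and let $H$ be a subgroup of finite index in $G_C$. Then some $g\in H$ fixes $E$ pointwise and satisfies $g(X)\cap Y=\emptyset$.
\end{lemma}
\begin{proof}
The group $H\cap G_E$ has finite index in $G_{C\cup E}$, so its orbits outside $C\cup E$ are infinite. By Neumann's lemma \cite{Neumann76}, a permutation group without finite orbits can move any finite set off any other. \qed
\end{proof}

\section{An Undecidability Result Without Complements}\label{sect:undec}

In this section $\theory$ is arbitrary. A first-order formula is \emph{negative} if it is built from negated $\tau$-atoms with $\wedge$ and $\vee$. The right-hand side of a sequent can detect the failure of such a formula, and thereby impose it on countermodels.

\begin{definition}\label{def:ladder}
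Let $\vec x,\vec y,\vec z$ be vectors of $m\geq1$ variables, and $\vec c$ a possibly empty vector of parameters. Let $\delta(\vec c,\vec x)$ be a conjunction of $\tau$-atoms and negated $\tau$-atoms, and let $N(\vec c,\vec x,\vec y)$ and $W(\vec c,\vec x,\vec y,\vec z)$ be negative formulas. Given an injective tuple of values for $\vec c$, which we omit from the notation, a \emph{block} is an injective $m$-tuple that is disjoint from $\vec c$ and satisfies $\delta$. The triple $(\delta,N,W)$ is a \emph{ladder} if the following hold.
\begin{description}
\item[(L1)] For all $\vec c$, no pairwise disjoint blocks $\vec a,\vec b,\vec w$ satisfy $N(\vec a,\vec b)\wedge W(\vec a,\vec b,\vec w)$.
\item[(L2)] For each $n$, there are $\vec c$ and a finite set $F$ of pairwise disjoint blocks, with distinct members $\vec a_1,\vec b_1,\dots,\vec a_n,\vec b_n$, such that $N(\vec a_i,\vec b_i)$ holds for all $i$ and, for all $i<j$, $W(\vec a_i,\vec b_j,\vec w)$ holds for some $\vec w\in F\setminus\{\vec a_i,\vec b_j\}$.
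\end{description}
\end{definition}

Thus $\vec w$ certifies that $N(\vec a,\vec b)$ fails. Not every failure needs a certificate, and nothing is required of $(\vec a_i,\vec b_j)$ when $i>j$.

\begin{theorem}\label{theo:undec}
If $\theory$ has a ladder, then $\Val(\theory)$ is $\Pi^0_1$-hard for every $\kappa\geq1$. This holds already for sequents $p(x,\vec c)\vdash_\asid q(x,\vec c)$ in which each rule body has at most one predicate atom and the rules defining $q$ are fixed.
\end{theorem}

We give some instances before the proof. The first is the theorem of \cite{EP22}.

\begin{corollary}\label{cor:undec}
The conclusion of Theorem~\ref{theo:undec} holds in each of the following cases.
\begin{enumerate}
\item There are $S,\overline S\in\tau$, complementary on pairs of distinct locations, and pairwise distinct locations $\alpha_i,\alpha'_i,\alpha''_i$ $(i\in\Nat)$ such that $S(\alpha_i,\alpha'_j)\wedge\neg S(\alpha''_i,\alpha'_j)$ holds iff $i=j$.
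\item $\Loc=\Nat$, and some $R\in\tau$ is interpreted as $y\neq x+1$.
\item Some $R\in\tau$ is interpreted as $\data(x)\neq\data(y)$, where the map $\data$ has infinitely many infinite fibres.
\item $\Loc$ is linearly ordered by $<$, and some $R\in\tau$ is definable by a quantifier-free formula over $<$, but not from equality alone.
\end{enumerate}
\end{corollary}
\begin{proof}
Unless specified, $\vec c$ is empty and $\delta$ is true. When $W$ does not mention $\vec z$, one spare block serves as $\vec w$.

1. Take $m=2$, $N=\neg\overline S(x_1,y_1)\wedge\neg S(x_2,y_1)$ and $W=\neg S(x_1,y_1)\vee\neg\overline S(x_2,y_1)$. On disjoint blocks, $W$ is equivalent to $\neg N$. For (L2), use $\vec a_i=(\alpha_i,\alpha''_i)$ and $\vec b_i=(\alpha'_i,\alpha_{n+i})$.

2. Take $m=1$, $N=\neg R(x,y)$ and $W=\neg R(x,z)$. Then (L1) holds because successors are unique. For (L2), use $a_i=2i$, $b_i=2i+1$ and $w=b_i$.

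3. Take $m=2$, $\delta=R(x_1,x_2)$, $N=\neg R(x_1,y_1)$ and $W=\neg R(x_1,z_1)\wedge\neg R(y_1,z_2)$. On blocks, $W$ implies $\data(x_1)\neq\data(y_1)$. For (L2), take the first entries of $\vec a_i$ and $\vec b_i$ in the $i$-th infinite fibre, and use a fresh certificate for each pair $i<j$.

4. After identifying some arguments of $R$, we get an atom $\alpha$ in $l\geq2$ variables that is true on some injective tuple and false on another. For an injective $l$-tuple $\vec t$, let $\Pi(\vec t)$ be the set of permutations $\pi$ such that $\alpha$ is false on the permuted tuple $\vec t_\pi$. The truth of $\alpha$ depends only on the order pattern, so all sets $\Pi(\vec t)$ have the same size.

Any two order patterns are connected by exchanges of entries that are adjacent in the order. One such exchange changes the truth of $\alpha$. Call the exchanged variables $x,y$ and the others $\vec c$. Let $\vec t$ and $\vec t'$ realize the two patterns, with $y<x$ in $\vec t$. Let $N$ be the conjunction of the permuted literals $\neg\alpha_\pi$ for $\pi\in\Pi(\vec t)$, and define $W$ in the same way from $\vec t'$. The sets $\Pi(\vec t)$ and $\Pi(\vec t')$ differ, so their union is too large to be contained in any $\Pi(\vec t'')$. This gives (L1). For (L2), choose $\vec c$ so that the gap occupied by $x$ and $y$ contains elements $b_1<a_1<\dots<b_n<a_n$. \qed
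\end{proof}

\begin{proof}[of Theorem~\ref{theo:undec}]
As in \cite{EP22,NSV04}, we reduce from the Post Correspondence Problem (PCP) and let the right-hand side recognize faulty encodings. We take $\kappa=1$; for larger $\kappa$, repeat the field.

\smallskip\noindent\textbf{Step 1: automata as rules.}
A \emph{list} is a heap $\ell_1\mapsto\ell_2\mapsto\cdots\mapsto\ell_h\mapsto\ell_h$ with distinct $\ell_1,\dots,\ell_h$. We describe sets of lists by nondeterministic finite automata with finitely many registers $\vec r$. Some registers are \emph{prophecies}: their values are guessed at the start and never change. A transition reads the current location $x$, tests a conjunction $\chi$ of theory atoms over $x,\vec c,\vec r$, and may copy $x$ into registers other than prophecies. We require that each path from the initial state to a final state tests $x\approx g$ for each prophecy $g$.

A transition from state $e$ to state $e'$, with updated registers $\vec r'$, yields the rule
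\[ p_e(x,\vec c,\vec r)\Leftarrow\exists x'.\;x\mapsto(x')*\chi*p_{e'}(x',\vec c,\vec r'). \]
If $e'$ is final, it also yields $p_e(x,\vec c,\vec r)\Leftarrow x\mapsto(x)*\chi$. A start predicate with arguments $x,\vec c$ receives copies of the rules of the initial state, with the prophecies existentially quantified and the other registers set to $x$. Its models are the accepted lists starting at $x$. The rules are progressing and connected. They are established, since $x'$ is allocated by the next rule and each prophecy is equated with an allocated variable.

A finite union of automata is expressed by sharing the start predicate. An automaton can keep a bounded number of recent locations in its registers, and can test disjunctions by nondeterminism. In particular it can test $\neg N$ and $\neg W$.

\smallskip\noindent\textbf{Step 2: the sequent.}
Let $\Sigma=\{0,1,\bar0,\bar1,\$\}$. We consider lists whose length is a multiple of $m$, cut into consecutive $m$-tuples. A \emph{segment} consists of eleven consecutive tuples: a \emph{main} tuple and a pair $(\vec e_\sigma,\vec f_\sigma)$ for each $\sigma\in\Sigma$. The segment \emph{admits} $\sigma$ if $N(\vec e_\sigma,\vec f_\sigma)$ is false. A \emph{reading} of a list is a word $\sigma_1\cdots\sigma_l\in(\Sigma\setminus\{\$\})^*\$$ such that the list begins with $l$ segments admitting $\sigma_1,\dots,\sigma_l$, in this order. Further tuples may follow.

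Let $(u_1,v_1),\dots,(u_d,v_d)$ be a PCP instance with nonempty words over $\{0,1\}$, and let $\bar v_i$ be the barred copy of $v_i$. The automaton for $p$ checks that the list is disjoint from $\vec c$, that each tuple satisfies the positive literals of $\delta$, and that there is a reading in $\{u_1\bar v_1,\dots,u_d\bar v_d\}^+\$$.

Given a reading, let $\vec a_1,\dots,\vec a_s$ be the main tuples of the segments read as $0$ or $1$, and $\vec b_1,\dots,\vec b_t$ those of the segments read as $\bar0$ or $\bar1$. Write $N[i,j]$ for $N(\vec a_i,\vec b_j)$. Write $W[i,j]$ if $W(\vec a_i,\vec b_j,\vec w)$ holds for some tuple $\vec w$ of the list other than $\vec a_i$ and $\vec b_j$. Consider the following conditions, where $1\leq i\leq s$ and $1\leq j,j'\leq t$.
\begin{description}
\item[(C1)] $N[s,t]$.
\item[(C2)] For all $j>1$: $W[1,j]$.
\item[(C3)] For all $i<s$ and all $j$: $W[i,j]$, or $N[i+1,j']$ for some $j'>j$.
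\item[(C4)] For all $i>1$ and all $j$: $W[i,j]$, or $N[i-1,j']$ for some $j'\geq j-1$.
\item[(C5)] For all $i,j$ such that the letters of $\vec a_i$ and $\vec b_j$ differ, ignoring the bar: $W[i,j]$, or $N[i,j']$ for some $j'>j$.
\end{description}
The predicate $q$ accepts a list if some tuple violates a negative literal of $\delta$, or if some reading with $s,t\geq1$ violates one of (C1)--(C5).

Each kind of violation is recognized by an automaton. For (C3), the automaton has prophecies for $\vec a_i$, $\vec a_{i+1}$ and $\vec b_j$. It guesses and verifies a reading as it goes. It also guesses the positions of these three tuples, where it compares them with the prophecies; the constraints on these positions are regular. It tests $\neg W(\vec a_i,\vec b_j,\vec w)$ at every tuple $\vec w$ other than $\vec a_i$ and $\vec b_j$, and $\neg N(\vec a_{i+1},\vec b_{j'})$ at every $\vec b_{j'}$ after $\vec b_j$. For (C4) and (C5), only the tuple $\vec a_{i+1}$ and the regular constraints change. For (C2) only the tests of $\neg W$ are needed, and for (C1) a single test of $\neg N$. None of these automata depends on the PCP instance.

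\smallskip\noindent\textbf{Step 3: a countermodel gives a solution.}
In a countermodel, the tuples of the list are pairwise disjoint blocks, and the reading found by $p$ satisfies (C1)--(C5). By (L1), $N[i,j]$ and $W[i,j]$ exclude each other.

Let $\mu(i)$ be the largest $j$ such that $N[i,j]$, if there is one. By (C1), $\mu(s)=t$. If $i>1$ and $\mu(i)$ is defined, then (C4) with $j=\mu(i)$ shows that $\mu(i-1)$ is defined and at least $\mu(i)-1$. So $\mu$ is total. Condition (C3) with $j=\mu(i)$ gives $\mu(i+1)>\mu(i)$, hence $\mu(i+1)=\mu(i)+1$. By (C2), $\mu(1)=1$. Therefore $\mu(i)=i$ for all $i$, and $s=t$. Now (C5) with $j=i$ shows that $\vec a_i$ and $\vec b_i$ have the same letter. The barred and unbarred letters of the reading thus spell the same word, and the instance has a solution.

\smallskip\noindent\textbf{Step 4: a solution gives a countermodel.}
Let $i_1,\dots,i_h$ be a solution whose common word has length $s$. The word $\omega=u_{i_1}\bar v_{i_1}\cdots u_{i_h}\bar v_{i_h}\$$ has length $l=2s+1$. Apply (L2) with $n=s+6l$. We build one segment for each letter of $\omega$. The main tuples of the unbarred and barred segments are $\vec a_1,\dots,\vec a_s$ and $\vec b_1,\dots,\vec b_s$.

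Each segment is given six consecutive indices above $s$ for its five pairs. The pair of its intended letter has the form $(\vec a_i,\vec b_{i+1})$, on which $N$ fails by (L1) and (L2). The other four have the form $(\vec a_i,\vec b_i)$. Any unused block serves as the main tuple of the last segment. All remaining blocks of $F$ are appended to the list.

Each of the first $l$ segments admits exactly one letter, so $\omega$ is the only reading, and $p$ accepts. All tuples are blocks. We have $N[i,i]$ for all $i$, and $W[i,j]$ for all $i<j$. This gives (C1), (C2), and the cases $j>i$ of the other conditions. For $j\leq i$, take $j'=i+1$ in (C3) and $j'=i-1$ in (C4). In (C5) the case $j=i$ does not arise, and for $j<i$ we take $j'=i$. Hence $q$ rejects the list.

The sequent is therefore valid iff the instance has no solution. \qed
\end{proof}

In contrast with case 2 of Corollary~\ref{cor:undec}, the successor relation is harmless when its complement is absent.

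\begin{proposition}\label{prop:succ}
If $\Loc=\Nat$ and the only predicate in $\tau$ is $y=x+1$, then $\Val(\theory)$ is decidable.
\end{proposition}
\begin{proof}
The finite substructures of $\theory$ are the finite disjoint unions of directed paths. This class is MSO-definable and closed under deleting edges. By Lemma~\ref{lem:mso} and monotonicity, a sequent is invalid iff some picture of treewidth less than $k$, with its $\tau$-part in this class, satisfies $\phi$ and no formula of $\Gamma$. Satisfiability of MSO sentences over finite structures of a given treewidth is decidable \cite{Courcelle90}. \qed
\end{proof}

\section{Narrow Theories and the Dichotomy}\label{sect:dich}

We now determine which theories have ladders, using an analogue of the Zariski topology in which $\tau$-atoms play the part of polynomial equations.

\begin{definition}\label{def:narrow}
Let $C\subseteq\Loc$ be finite. A \emph{$C$-orbit} is an orbit $O$ of $G_C$ on the injective tuples of some length that are disjoint from $C$. A \emph{basic open} subset of $O$ is a set
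\[ \{\vec b\in O\mid \vec b\text{ is disjoint from }\vec a\text{ and }N(\vec a,\vec b)\text{ holds}\}, \]
where $\vec a$ is any tuple of locations and $N$ is a possibly empty conjunction of negated $\tau$-atoms. \emph{Open} sets are unions of basic open sets. The theory is \emph{narrow} if, for each finite $C$, no $C$-orbit has infinitely many pairwise disjoint nonempty open subsets.
\end{definition}

Basic open sets are closed under finite intersections, so this defines a topology on $O$. The group $G_C$ acts on $O$ by homeomorphisms. For instance, $(\mathbb Q,\leq)$ is not narrow, since its open intervals are open in this sense.

\begin{theorem}\label{theo:dich}
Let $\theory$ be decidable, $\omega$-categorical, model-complete and without algebraicity. For every $\kappa\geq1$, the following are equivalent:
\begin{enumerate}
\item $\Val(\theory)$ is decidable;
\item $\theory$ has no ladder;
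\item $\theory$ is narrow.
\end{enumerate}
If they fail, then $\Val(\theory)$ is $\Pi^0_1$-complete.
\end{theorem}

The implication from 1 to 2 and the last claim follow from Theorem~\ref{theo:undec} and membership in $\Pi^0_1$. The implication from 2 to 3 is Lemma~\ref{lem:ladder} below, and the implication from 3 to 1 is Theorem~\ref{theo:dec}. The maximality argument in the next proof is a finite version of an idea used to construct cores of $\omega$-categorical structures \cite{Bodirsky07}.

\begin{lemma}\label{lem:ladder}
If $\theory$ is $\omega$-categorical, model-complete, without algebraicity and not narrow, then it has a ladder.
\end{lemma}
\begin{proof}
Let $U_1,U_2,\dots$ be pairwise disjoint nonempty basic open subsets of a $C$-orbit $O$, and let $\vec c$ enumerate $C$. In Steps 1 and 2, all tuples are injective and disjoint from $\vec c$, formulas may use $\vec c$ as parameters, and orbits are those of $G_C$.

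\smallskip\noindent\textbf{Step 1: two incompatible constraints.}
Call two disjoint tuples $\vec b,\vec b'\in O$ \emph{separated} if there are a tuple $\vec a$ disjoint from both, and conjunctions $N_1,N_2$ of negated $\tau$-atoms, such that $N_1(\vec a,\vec b)$ and $N_2(\vec a,\vec b')$ hold, while no $\vec b''\in O$ disjoint from $\vec a$ satisfies $N_1(\vec a,\vec b'')\wedge N_2(\vec a,\vec b'')$. This property is $G_C$-invariant.

For each $n$, there are $n$ pairwise separated tuples. Indeed, let $\vec a$ list the parameters of $U_1,\dots,U_n$ outside $C$, and pick $\vec b_i\in U_i$. By Lemma~\ref{lem:move}, we can move each $\vec b_i$ off $\vec a$ and the other $\vec b_j$ while fixing the parameters of $U_i$.

There are finitely many orbits on $O^2$. By Ramsey's theorem, one orbit $\Omega$ of separated pairs admits arbitrarily long sequences $\vec b_1,\dots,\vec b_n$ with $(\vec b_i,\vec b_j)\in\Omega$ for all $i<j$. Fix $\vec a,N_1,N_2$ for one pair in $\Omega$, and let $P$ be the orbit of $\vec a$. Then no pair of disjoint tuples in $P\times O$ satisfies both $N_1$ and $N_2$.

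An \emph{$n$-configuration} is a family of pairwise disjoint tuples $\vec b_i\in O$ and $\vec a_{ij}\in P$, for $i\leq n$ and $i<j\leq n$ respectively, such that $N_1(\vec a_{ij},\vec b_i)$ and $N_2(\vec a_{ij},\vec b_j)$ hold. These exist for all $n$: take a sequence as above, obtain $\vec a_{ij}$ from $(\vec b_i,\vec b_j)\in\Omega$, and move it off the other tuples by Lemma~\ref{lem:move}, fixing $\vec b_i$ and $\vec b_j$.

\smallskip\noindent\textbf{Step 2: certificates.}
We construct an orbit $Q$ and negative formulas $N,W$ with two properties:
\begin{description}
\item[(a)] no pairwise disjoint $\vec a\in P$, $\vec b\in O$, $\vec w\in Q$ satisfy $N(\vec a,\vec b)\wedge W(\vec a,\vec b,\vec w)$;
\item[(b)] for each $n$, there are pairwise disjoint $\vec a'_i\in P$, $\vec b'_i\in O$ and $\vec w_{ij}\in Q$ such that $N(\vec a'_i,\vec b'_i)$ holds for $i\leq n$ and $W(\vec a'_i,\vec b'_j,\vec w_{ij})$ holds for $i<j\leq n$.
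\end{description}
Call an $n$-configuration \emph{maximal} if, among all $n$-configurations, it has the largest number of triples $(i,j,l)$ such that $N_1(\vec a_{ij},\vec b_l)$. Colour each triple $i<j<l$ of a maximal configuration by the orbit of $(\vec a_{ij},\vec b_l)$. By Ramsey's theorem, one orbit $\Omega'$ is the colour of arbitrarily large monochromatic sets of indices in maximal configurations. Given $n$, take such a set of size $2n$, renumber it as $1,\dots,2n$, and put $\vec a'_i=\vec a_{2i-1,2i}$.

Suppose first that $N_1$ holds on $\Omega'$. Put $\vec b'_i=\vec b_{2i}$, $N=N_2$ and $W=N_1$, and let $Q$ consist of the empty tuple. Then (a) follows from Step 1, and (b) holds because $(\vec a'_i,\vec b'_j)\in\Omega'$ for $i<j$.

Otherwise $N_1$ fails on $\Omega'$. Put $\vec b'_i=\vec b_{2i-1}$ and $N=N_1$. Fix, independently of $n$, one maximal configuration with two members $\vec a,\vec b$ such that $(\vec a,\vec b)\in\Omega'$. Let $\vec w$ be the concatenation of its other members, and $Q$ the orbit of $\vec w$. Let $W$ be the conjunction of all instances $N_1(\vec a_{ij},\vec b_l)$ and $N_2(\vec a_{ij},\vec b_l)$ that are true in this configuration, read as a formula about $(\vec a,\vec b,\vec w)$. A counterexample to (a) would be a configuration of the same size, satisfying all these instances and one more instance of $N_1$. This contradicts maximality. For (b), if $i<j$ then some element of $G_C$ maps $(\vec a,\vec b)$ to $(\vec a'_i,\vec b'_j)$. Let $\vec w_{ij}$ be the image of $\vec w$, and move it off the other tuples by Lemma~\ref{lem:move}, fixing $\vec a'_i$ and $\vec b'_j$.

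\smallskip\noindent\textbf{Step 3: blocks.}
Fix pairwise disjoint $\vec a\in P$, $\vec b\in O$ and $\vec w\in Q$. By $\omega$-categoricity and model-completeness, the $G$-orbit of $(\vec c,\vec a,\vec b,\vec w)$ has an existential definition. Choose witnesses for it, and let $\vec d$ list without repetition those outside this tuple. Let $\delta$ be the conjunction of all $\tau$-literals true of $(\vec c,\vec a,\vec b,\vec w,\vec d)$. If an injective tuple $(\vec c',\vec a',\vec b',\vec w',\vec d')$ satisfies $\delta$, then $(\vec c',\vec a',\vec b',\vec w')$ satisfies the existential definition, and so lies in that orbit.

Blocks now have four parts. We let $N$ and $W$ read the first part of $\vec x$, the second part of $\vec y$ and the third part of $\vec z$. To check (L1), we may assume after applying an automorphism that the parameters are $\vec c$. The first three parts of each block then lie in $P$, $O$ and $Q$, and (a) applies. For (L2), each tuple in (b) is the appropriate part of a $G_C$-image of $(\vec a,\vec b,\vec w,\vec d)$. By Lemma~\ref{lem:move}, the other parts can be moved so that all these blocks are disjoint. \qed
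\end{proof}

\section{Deciding Entailments in Narrow Theories}\label{sect:dec}

\begin{theorem}\label{theo:dec}
If $\theory$ is decidable, $\omega$-categorical, without algebraicity and narrow, then $\Val(\theory)$ is decidable.
\end{theorem}

We assume these hypotheses until the end of the proof. The argument of Proposition~\ref{prop:succ} does not apply, because the theory may force atoms between distant cells, as transitivity does. We shall instead move the parts of a countermodel by automorphisms until all atoms that such moves can falsify are false at once. The remaining atoms turn out to be recognizable by a tree automaton.

For finite $C$, there are finitely many $G_C$-invariant equivalence relations on $\Loc^m$. Among those with finitely many classes, there is therefore a finest one. We call its classes \emph{$C$-classes}; they are the strong types of model theory. Let $H^n_C$ be the group of all $g\in G_C$ that preserve each $C$-class of tuples of length at most $n$. It is a normal subgroup of finite index in $G_C$. Its orbits on $\Loc^m$ thus form a finite $G_C$-invariant partition. For $m\leq n$, they are consequently exactly the $C$-classes.

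\begin{lemma}\label{lem:irred}
Let $Z$ be a $C$-class contained in a $C$-orbit $O$. If finitely many open subsets of $O$ all meet $Z$, then they have a common point in $Z$.
\end{lemma}
\begin{proof}
Call a nonempty open set \emph{irreducible} if any two of its nonempty open subsets meet. Some open subset of $O$ is irreducible, since otherwise repeated splitting would contradict narrowness. As $G_C$ is transitive on $O$, each point has an irreducible open neighbourhood.

If two irreducible open sets meet, then their union is irreducible, because each nonempty open subset of the union meets their intersection. Hence the maximal irreducible open sets partition $O$. This partition is $G_C$-invariant, and finite by narrowness. So $Z$ lies in one of its parts $E$, and $E$ is a finite union of $C$-classes.

One of these classes is dense in $E$. Otherwise each would miss a nonempty open subset of $E$, and these subsets would have an empty intersection. Some element of $G_C$ maps this dense class to $Z$, and it preserves $E$. Thus $Z$ is dense in $E$. The given open sets have a nonempty common intersection with $E$, and this intersection meets $Z$. \qed
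\end{proof}

Let $r\geq2$ bound the arities in $\tau$. A \emph{test of length $j$}, for $1\leq j\leq r$, is $\myfalse$ or a $\tau$-atom with variables among $x_1,\dots,x_j$. A $j$-tuple of locations \emph{avoids} the test if it is injective and makes the test false.

\begin{lemma}\label{lem:common}
Let $H=H^n_C$ with $n\geq rl$. Suppose that, for each $i\leq l$, some $g\in H$ makes the tuple $(g\vec b_i,\vec a_i)$ avoid a test $\alpha_i$. Then a single $g\in H$ does so for all $i$.
\end{lemma}
\begin{proof}
The entries of $\vec b_i$ in $C$ are fixed by $H$, so we may count them in $\vec a_i$. Let $\vec b$ list without repetition the entries of all $\vec b_i$. Its length is at most $n$, so $Z=H\vec b$ is a $C$-class in a $C$-orbit $O$. For $\vec b'\in O$, let $\vec b'_i$ be the subtuple that corresponds to $\vec b_i$. Let $U_i$ be the open set of all $\vec b'\in O$ that are disjoint from $\vec a_i$ and make $\alpha_i(\vec b'_i,\vec a_i)$ false.

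Suppose that $g$ works for $i$. By Lemma~\ref{lem:move}, an element of $H$ fixes $g\vec b_i$ and moves the other entries of $g\vec b$ off $\vec a_i$. Hence $U_i$ meets $Z$. By Lemma~\ref{lem:irred}, there is $g\in H$ such that $g\vec b$ lies in every $U_i$. The hypothesis implies that all $\vec b_i$ and $\vec a_i$ are injective, so this $g$ is as required. \qed
\end{proof}

Consider a tree decomposition $(B_t)$ of a finite nonempty set $D$, and any map $\rho:D\to\Loc$. A \emph{fact} is a pair $(\alpha,\vec v)$ made of a test and an injective tuple over $D$ of the same length. Let $n$ be $r$ times the number of facts, and put $H_t=H^n_{\rho(B_t)}$. For each node $t$ and each child $t'$ of $t$, choose $g_{t'}\in H_t$. These choices define a \emph{twist} $\sigma:D\to\Loc$ of $\rho$ by
\[ \sigma(v)=g_{t_1}g_{t_2}\cdots g_{t_d}\,\rho(v)\qquad\text{for }v\in B_{t_d}, \]
where $t_0,t_1,\dots,t_d$ is a path from the root. The value does not depend on the bag chosen for $v$, because these bags are connected and $g_{t'}$ fixes $\rho(B_t)$. On each bag, $\sigma$ is $\rho$ followed by an automorphism. A fact $(\alpha,\vec v)$ is \emph{avoidable} if $\sigma(\vec v)$ avoids $\alpha$ for some twist $\sigma$.

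\begin{lemma}\label{lem:twist}
There is a twist $\sigma$ such that $\sigma(\vec v)$ avoids $\alpha$ for every avoidable fact $(\alpha,\vec v)$.
\end{lemma}
\begin{proof}
We follow the usual proof that a product of irreducible varieties is irreducible. For each avoidable fact, choose a family $(g_t)$ that avoids it. We make these families agree, one node at a time.

Let $t'$ be a child of $t$. Consider one fact $(\alpha,\vec v)$, and let only the member $g_{t'}$ of its family vary. Choose a bag for each entry of $\vec v$, and list first the entries whose bag is at or below $t'$. Then $\sigma(\vec v)$ has the form $(fg_{t'}\vec b,\vec a)$, where $f\in G$, $\vec b$ and $\vec a$ do not depend on $g_{t'}$. This tuple avoids $\alpha$ iff $(g_{t'}\vec b,f^{-1}\vec a)$ does. By Lemma~\ref{lem:common}, one element of $H_t$ can replace $g_{t'}$ in all the families, so that each still avoids its fact. After all nodes have been treated, the families coincide. \qed
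\end{proof}

\begin{proof}[of Theorem~\ref{theo:dec}]
Fix a right-established sequent $\phi\vdash_\asid\Gamma$, and let $k$ be given by Lemma~\ref{lem:mso}. Invalidity is semi-decidable, so it suffices to semi-decide validity. We do not assume that orbits or $C$-classes can be computed. We therefore enumerate finite abstractions of $\theory$, and show that all of them are sound and one of them is exact.

\smallskip\noindent\textbf{Step 1: abstractions and diagrams.}
Let $\vec x=(x_1,\dots,x_r)$, and let $\vec y,\vec y^1,\vec y^2$ be vectors of $K\geq k$ variables each. An \emph{abstraction} consists of $K$, a first-order formula $\gamma(\vec y)$ such that
\[ \theory\models\forall y_1\dots y_k\,\exists y_{k+1}\dots y_K.\;\gamma(\vec y), \]
a finite set $\Delta$ of first-order formulas in $\vec y,\vec y^1,\vec y^2$ that contains all $\tau$-atoms and equations in these variables, and a finite set $\Theta$ of first-order formulas in $\vec x,\vec y$. Since $\theory$ is decidable, abstractions can be enumerated. A \emph{type} is a conjunction, satisfiable in $\theory$, made of $\gamma$ and of either $\chi$ or $\neg\chi$ for each $\chi\in\Delta$.

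A \emph{diagram} is a finite tree in which each node $t$ has either no child or two children $t1,t2$. Each node carries a type $\lambda_t$ and a subset of $\{1,\dots,k\}^{\kappa+1}$. The root also carries a map $V\to\{1,\dots,k\}$. For each child $ti$, the formula
\[ \lambda_t(\vec y,\vec y^1,\vec y^2)\wedge\exists\vec z^1\vec z^2.\,\lambda_{ti}(\vec y^i,\vec z^1,\vec z^2) \]
must be satisfiable in $\theory$.

Take all pairs $(t,j)$ with $1\leq j\leq k$. Identify $(t,j)$ with $(t,j')$ if $\lambda_t$ asserts $y_j=y_{j'}$, and with $(ti,j')$ if $\lambda_t$ asserts $y_j=y^i_{j'}$. Let $D$ be the quotient, and $B_t$ the set of classes of the pairs $(t,j)$. This is a tree decomposition of $D$. The index tuples at the nodes define a $(\kappa+1)$-ary relation $\aheap$ on $D$, and the map at the root defines $\astore:V\to D$.

A fact $(\alpha,(v_1,\dots,v_l))$ is \emph{derivable} if there are representatives $(s_h,j_h)$ of the $v_h$, and formulas $\theta_t\in\Theta$, such that the following are valid in $\theory$. At each node $t$, with $i$ ranging over its children,
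\begin{equation}\label{eq:step}
\lambda_t\wedge\bigwedge_i\theta_{ti}(\vec x,\vec y^i)\wedge\bigwedge_{h:\,s_h=t}x_h=y_{j_h}\;\rightarrow\;\theta_t(\vec x,\vec y),
\end{equation}
and at the root,
\begin{equation}\label{eq:root}
\theta_{\mathit{root}}(\vec x,\vec y)\wedge\bigwedge_{h<h'\leq l}x_h\neq x_{h'}\;\rightarrow\;\alpha.
\end{equation}

We equip $(D,\astore,\aheap)$ with $\tau$-relations in two ways. The structure $M^-$ has the tuples that the types $\lambda_t$ assert positively about $y_1,\dots,y_k$. The structure $M^+$ has the tuples given by the derivable facts whose tests are $\tau$-atoms. The diagram is \emph{bad} if $M^-$ and $M^+$ are pictures, no fact with test $\myfalse$ is derivable, $M^-$ satisfies $\phi$, and $M^+$ satisfies no formula of $\Gamma$.

For a given abstraction, the existence of a bad diagram is decidable. There are finitely many labels, and the finitely many satisfiability and validity questions above can be answered in advance. Derivability is then MSO-definable on the tree, by guessing the $\theta_t$. Thus $M^-$ and $M^+$ are MSO-definable on a definable quotient of $k$ copies of the tree. By Lemma~\ref{lem:mso}, the bad diagrams form an effectively MSO-definable set of finite trees. Emptiness of such a set is decidable \cite{TW68}.

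\smallskip\noindent\textbf{Step 2: if the sequent is invalid, then every abstraction has a bad diagram.}
Let $M$ be a real picture that satisfies $\phi$ and no formula of $\Gamma$. Take the decomposition given by Lemma~\ref{lem:mso}. At each node $t$, enumerate the bag by $k$ entries, with repetitions if needed, and extend them to a tuple $\vec e_t$ satisfying $\gamma$. Let $\lambda_t$ be the type of $(\vec e_t,\vec e_{t1},\vec e_{t2})$, or of $(\vec e_t,\vec e_t,\vec e_t)$ if $t$ is a leaf. Record the heap and the store in the other labels.

This is a diagram, and $D$ is identified with the domain of $M$. The picture $M^-$ is $M$ without the $\tau$-tuples that lie in no bag, so it satisfies $\phi$. Suppose that $(\alpha,\vec v)$ is derivable, and pad $\vec v$ to an $r$-tuple $\vec a$. By (\ref{eq:step}) and induction, $\theta_t(\vec a,\vec e_t)$ holds at every node. By (\ref{eq:root}), $\alpha(\vec v)$ is true. Hence $\alpha$ is not $\myfalse$, and the relations of $M^+$ are contained in those of $M$. By monotonicity, the diagram is bad.

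\smallskip\noindent\textbf{Step 3: for one abstraction, a bad diagram implies invalidity.}
Consider the following property of a $K$-tuple $\vec e$: if $C$ is the set of its first $k$ entries, then each $C$-class of tuples of length at most $r$ contains a tuple made of entries of $\vec e$. This property is $G$-invariant, so it is defined by a formula $\gamma$. Since $G$ has finitely many orbits on $\Loc^k$, the number of these classes is bounded. We can thus choose $K$ so that every $k$-tuple extends to a tuple satisfying $\gamma$. Let $\Delta$ and $\Theta$ contain definitions of all the finitely many $G$-invariant relations in their variables. Each type then defines a single orbit.

Suppose that there is a bad diagram. The $\vec y^i$-parts of the solutions of $\lambda_t$ form one orbit. By the condition on diagrams, it is also the orbit of the $\vec y$-parts of the solutions of $\lambda_{ti}$. Going down from the root, we can therefore choose tuples $\vec e_t$ such that $(\vec e_t,\vec e_{t1},\vec e_{t2})$ satisfies $\lambda_t$ at each inner node, and $\vec e_t$ extends to a solution of $\lambda_t$ at each leaf. Sending $(t,j)$ to the $j$-th entry of $\vec e_t$ defines a map $\rho:D\to\Loc$.

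We claim that each fact $(\alpha,\vec v)$ that is not avoidable is derivable. Choose representatives $(s_h,j_h)$ of the entries $v_h$. Let $I_t$ be the set of all $h$ such that $s_h$ is at or below $t$. Define $X_t\subseteq\Loc^{I_t}$ from the leaves upwards: a tuple is in $X_t$ if its entry $h$ equals $\rho(v_h)$ whenever $s_h=t$, and its restriction to $I_{ti}$ lies in $H_tX_{ti}$ for each child $ti$. The choices that define a twist are independent, so $X_{\mathit{root}}$ is the set of all $\sigma(\vec v)$ for twists $\sigma$.

Each set $H_tX_{ti}$ is a union of $\rho(B_t)$-classes of tuples of length at most $r$. An automorphism that fixes $\vec e_t$ permutes these classes. By $\gamma$, it fixes a member of each, and so preserves each. It therefore preserves $X_t$. Let $\theta_t\in\Theta$ define
\[ \{(g\vec a,g\vec e_t)\mid g\in G,\ \vec a\in\Loc^r,\ \vec a|_{I_t}\in X_t\}. \]
By the invariance just shown, $\theta_t(\vec a,\vec e_t)$ holds iff $\vec a|_{I_t}\in X_t$. As $\lambda_t$ defines one orbit, it suffices to check (\ref{eq:step}) at the chosen solution of $\lambda_t$. There it follows from $X_{ti}\subseteq H_tX_{ti}$. Formula (\ref{eq:root}) is valid because no tuple in $X_{\mathit{root}}$ avoids $\alpha$, and avoidance is $G$-invariant. This proves the claim.

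Let $\sigma$ be the twist given by Lemma~\ref{lem:twist}. No fact $(\myfalse,(v,v'))$ is derivable, so all these facts are avoidable, and $\sigma$ is injective. Identify $D$ with $\sigma(D)$, and let $M$ be the resulting real picture. A $\tau$-tuple of $M$ gives a fact that $\sigma$ does not avoid. This fact is not avoidable, hence derivable, so the tuple belongs to $M^+$. A tuple of $M^-$ lies in a bag and is true under $\rho$, hence also under $\sigma$. The relations of $M$ thus lie between those of $M^-$ and $M^+$. By monotonicity, $M$ satisfies $\phi$ and no formula of $\Gamma$, and the sequent is invalid.

\smallskip
By Steps 2 and 3, the sequent is valid iff some abstraction has no bad diagram. By Step 1, this is semi-decidable. \qed
\end{proof}

\begin{corollary}\label{cor:dec}
The problem $\Val(\theory)$ is decidable in each of the following cases.
\begin{enumerate}
\item $\theory$ is a partial order in which every finite partial order embeds, such as the positive integers under divisibility.
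\item Each location $x$ carries a finite set $\data(x)\subseteq\Nat$, each finite set is carried by infinitely many locations, and each predicate in $\tau$ is an equation between terms built from the $\data(x_i)$ with $\cup$, $\cap$, $\setminus$ and $\emptyset$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use the following criterion. Suppose that, for all finite $C\subseteq Y$ and each $C$-orbit $O$, some $\vec b\in O$ disjoint from $Y$ satisfies only those $\tau$-atoms with parameters in $Y$ that hold on all of $O$. Then $\vec b$ lies in every nonempty basic open set with parameters in $Y$. So any two nonempty open sets meet, and the theory is narrow.

1. We may replace $\theory$ by the countable homogeneous universal partial order, which has the same finite substructures. It is decidable, $\omega$-categorical and without algebraicity. By amalgamation, we can choose $\vec b\in O$ so that each comparison between an entry of $\vec b$ and an element of $Y$ follows by transitivity through an element of $C$. Such comparisons hold on all of $O$, and Theorem~\ref{theo:dec} applies.

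2. Let $A$ be the countable atomless Boolean algebra. It is homogeneous and $\omega$-categorical, and its first-order theory is decidable. Let $\theory'$ have domain $A\times A$, with $\data$ the first projection. Its predicates are the equations of $\tau$ and the graphs of the Boolean operations on data. The finite subalgebras of $A$ are, up to isomorphism, the power sets of nonempty finite sets. Hence the $\tau$-reduct of $\theory'$ has the same finite substructures as $\theory$, and it suffices to decide $\Val(\theory')$.

The theory $\theory'$ is interpretable in $A$, so it is decidable and $\omega$-categorical. Its automorphisms are the permutations that induce an automorphism of $A$ on the data. In particular, it is without algebraicity. Take $\vec b^0\in O$, and let $A_C$, $A_Y$ and $A_0$ be the finite subalgebras generated by the data of $C$, of $Y$, and of $C$ together with $\vec b^0$. The algebras $A_Y$ and $A_0$ embed in their pushout over $A_C$, because a pullback of surjections between finite sets consists of surjections. This pushout is finite, so it embeds in $A$ over $A_Y$.

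Let $\vec b$ consist of distinct locations outside $Y$ that carry the images of $\data(\vec b^0)$. By homogeneity, $\vec b\in O$. For any $\vec b'\in O$, the universal property gives a homomorphism from the pushout to $A$ that fixes $A_Y$ and maps $\data(\vec b)$ to $\data(\vec b')$. It preserves equations, so the criterion holds and Theorem~\ref{theo:dec} applies. \qed
\end{proof}

\section{Discussion}

It is observed in \cite{EP22} that equations and disequations between data together cause undecidability. Corollaries~\ref{cor:undec} and~\ref{cor:dec} show that, for right-established sequents, the disequations are responsible. They suffice on their own, while equations remain decidable even in the presence of set operations.

Model-completeness in Theorem~\ref{theo:dich} amounts to a choice of representative. By Saracino's theorem \cite{Saracino73}, each $\omega$-categorical $\theory$ has the same finite substructures as a model-complete $\omega$-categorical $\theory'$, and so has the same validity problem. If $\theory$ is without algebraicity, then so is $\theory'$. Indeed, algebraicity in $\theory'$ would give an existential formula that has boundedly many solutions for all parameters, and a solution outside the parameters for some. Both properties depend only on the finite substructures. The dichotomy therefore applies to such a $\theory$ through $\theory'$, whenever $\theory'$ is decidable.

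Theorem~\ref{theo:undec} holds for arbitrary theories, but we have proved its converse only under the hypotheses of Theorem~\ref{theo:dich}. The classification of the remaining theories is left open. Our decidability results also do not cover right-hand sides with unallocated existential variables. Finally, the algorithm of Section~\ref{sect:dec} searches for an abstraction and comes with no complexity bound. It would be useful to know whether the theories of Corollary~\ref{cor:dec} admit a doubly exponential algorithm, as pure equality does.

\begin{thebibliography}{99}

\bibitem{BBL05}
F.~Baader, S.~Brandt, and C.~Lutz. Pushing the $\mathcal{EL}$ envelope. In \emph{IJCAI}, 2005.

\bibitem{BR22}
F.~Baader and J.~Rydval. Using model theory to find decidable and tractable description logics with concrete domains. \emph{J. Autom. Reason.}, 66(3):357--407, 2022.

\bibitem{Bodirsky07}
M.~Bodirsky. Cores of countably categorical structures. \emph{Log. Methods Comput. Sci.}, 3(1), 2007.

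\bibitem{Courcelle90}
B.~Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. \emph{Inf. Comput.}, 85(1):12--75, 1990.

\bibitem{EIP20}
M.~Echenim, R.~Iosif, and N.~Peltier. Entailment checking in separation logic with inductive definitions is 2-EXPTIME hard. In \emph{LPAR}, 2020.

\bibitem{EIP21}
M.~Echenim, R.~Iosif, and N.~Peltier. Unifying decidable entailments in separation logic with inductive definitions. arXiv:2012.14361, 2020.

\bibitem{EP22a}
M.~Echenim and N.~Peltier. A proof procedure for separation logic with inductive definitions and theory reasoning. arXiv:2201.13227, 2022.

\bibitem{EP22}
M.~Echenim and N.~Peltier. Two results on separation logic with theory reasoning. arXiv:2206.09389, 2022.

\bibitem{FMU23}
F.~Frank, S.~Milius, and H.~Urbat. Positive data languages. arXiv:2304.12947, 2023.

\bibitem{GCW18}
C.~Gao, T.~Chen, and Z.~Wu. Separation logic with linearly compositional inductive predicates and set data constraints. arXiv:1811.00699, 2018.

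\bibitem{Hodges93}
W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{IRS13}
R.~Iosif, A.~Rogalewicz, and J.~Simacek. The tree width of separation logic with recursive definitions. In \emph{CADE}, 2013.

\bibitem{MPZ23}
C.~Matheja, J.~Pagel, and F.~Zuleger. A decision procedure for guarded separation logic. \emph{ACM Trans. Comput. Log.}, 24(1), 2023.

\bibitem{NO79}
G.~Nelson and D.~C. Oppen. Simplification by cooperating decision procedures. \emph{ACM Trans. Program. Lang. Syst.}, 1(2):245--257, 1979.

\bibitem{Neumann76}
P.~M. Neumann. The structure of finitary permutation groups. \emph{Arch. Math.}, 27:3--17, 1976.

\bibitem{NSV04}
F.~Neven, T.~Schwentick, and V.~Vianu. Finite state machines for strings over infinite alphabets. \emph{ACM Trans. Comput. Log.}, 5(3):403--435, 2004.

\bibitem{Reynolds02}
J.~C. Reynolds. Separation logic: A logic for shared mutable data structures. In \emph{LICS}, 2002.

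\bibitem{Saracino73}
D.~Saracino. Model companions for $\aleph_0$-categorical theories. \emph{Proc. Amer. Math. Soc.}, 39:591--598, 1973.

\bibitem{TW68}
J.~W. Thatcher and J.~B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. \emph{Math. Systems Theory}, 2(1):57--81, 1968.

\end{thebibliography}

\end{document}
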